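\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,upgreek,enumitem}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{assumptionA}{\textbf{A}\hspace{-3pt}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{note}{Note}
\newtheorem{rem}{Remark}
\newcommand{\A}[1]{\textbf{A\ref{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}{\mathbf{n}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\title{Expansion To All Orders Of The Bias Of The Unadjusted Langevin Algorithm For A Class Of Discontinuous Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
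We prove a Talay--Tubaro expansion, to all orders in the stepsize $\gamma$, for the Euler scheme with additive noise and discontinuous drift. It holds at fixed times for drifts of linear growth, and for the invariant measure if the drift is also dissipative. No convexity is needed. The drift and the test function are piecewise smooth, with singular sets that can locally be straightened simultaneously. This allows every finite arrangement of hyperplanes, as well as transversal compact hypersurfaces. The expansion is in powers of $\gamma^{1/2}$, possibly with logarithms. For the invariant measure of the unadjusted Langevin algorithm and smooth test functions we compute the first two terms. The first has order $\gamma$. The second has order $\gamma^{3/2}$, and is a surface integral of the squared jump of the gradient with a constant involving $\zeta(3/2)$. Classical Richardson extrapolation therefore has worst-case order exactly $3/2$ when the gradient jumps across a hypersurface. In contrast, one explicit extrapolation rule, which uses no information about the discontinuities, has bias smaller than every power of the stepsize for each drift in the class.
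\end{abstract}

\section{Introduction}
Let $b:\R^d\to\R^d$ be Borel, let $\beta>0$, and let $W$ be a Brownian motion in $\R^d$. We study the SDE
\begin{equation}\label{eq:sde}
dY_t=b(Y_t)\,dt+\sqrt{2/\beta}\,dW_t,\qquad Y_0=x_0\in\R^d,
\end{equation}
and its Euler scheme with stepsize $\gamma$ and independent standard Gaussian inputs $z_n$,
\begin{equation}\label{eq:ula}
x_{n+1}=x_n+\gamma b(x_n)+\sqrt{2\gamma/\beta}\,z_{n+1}.
\end{equation}
When $b=-\nabla U$, this is the unadjusted Langevin algorithm (ULA) \cite{RT}. It samples from a measure $\pi_\gamma$ that approximates $\pi\propto e^{-\beta U}$.

For smooth $b$ the error is described by the theorem of Talay and Tubaro \cite{TT}: both $E\varphi(x_{T/\gamma})-E\varphi(Y_T)$ and $\pi_\gamma(\varphi)-\pi(\varphi)$ can be expanded in powers of $\gamma$. Such expansions justify Richardson--Romberg extrapolation \cite{DSM,PP} and guide the design of higher order samplers \cite{AVZ}. Bally and Talay \cite{BT} allowed irregular test functions, but their coefficients remain smooth.

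Many targets in statistics and imaging have discontinuous gradients. For these, Johnston and Sabanis \cite{JS} bounded the Wasserstein bias of ULA under strong convexity. They obtained order $1/2$ when $\nabla U$ is Lipschitz off finitely many compact hypersurfaces, and order $1/4$ under a growth bound. They pointed out that their first result excludes hyperplanes, and suggested that pathwise approximation theory imposes a barrier at order $3/4$ (for that barrier see \cite{MY,DGL}). Other bounds for non-smooth potentials appear in \cite{DMM,JLMS,LMS}. Recently, order one was reached for Lipschitz gradients \cite{PW} and, up to logarithms, for the Moreau--Yosida smoothed algorithm \cite{XZ}. On bounded time intervals, weak error bounds for piecewise smooth drifts are given in \cite{KM}. Bencheikh and Jourdain \cite{BJ} obtain order $1/2$ for bounded measurable drifts, and order one up to a logarithm for scalar drifts of bounded variation. These results are inequalities, of order at most one. We are not aware of an analogue of the Talay--Tubaro theorem for discontinuous drifts.

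Theorem \ref{th:exp} supplies one. It covers piecewise smooth drifts of linear growth whose singular sets can locally be straightened simultaneously, with dissipativity added for the invariant measure. For gradient drifts and smooth test functions, Theorem \ref{th:coef} shows that the first non-classical term in the bias of ULA has order $3/2$, and computes it. Theorem \ref{th:extra} shows that expectations can nevertheless be computed to every order from unmodified runs of \eqref{eq:ula}. The closest precedents for half-integer powers and zeta values concern boundary crossing rather than irregular drifts; see \cite{Si,CP} for random walks and \cite{GM} for stopped diffusions.

The classical proof expands the solution of a Kolmogorov or Poisson equation in a Taylor series. Here its second derivatives already jump, and may be unbounded where hypersurfaces meet. Our proof of Theorem \ref{th:exp} needs only a bound on its gradient. We introduce a length $r$ between $\sqrt\gamma$ and $1$. Below this length, the effect of the drift is captured by finitely many explicit integrals, which can be expanded by homogeneity. Above it, all functions are smooth. The length $r$ is eliminated at the end.

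\subsection{Assumptions}
Let $\sigma_j:\R^d\to\R^{k_j}$, $j=1,\dots,n_0$, be $C^\infty$ maps. Denote by $\cP$ the algebra of Borel functions $F$ of polynomial growth that satisfy
\[
F(x)=\tilde F\Big(x,\frac{\sigma_1(x)}{|\sigma_1(x)|},\dots,\frac{\sigma_{n_0}(x)}{|\sigma_{n_0}(x)|}\Big)
\]
whenever no $\sigma_j(x)$ vanishes. Here $\tilde F$ is smooth on $\R^d\times\prod_jS^{k_j-1}$, and each of its derivatives grows at most polynomially in $x$. When $k_j=1$, the corresponding argument is the sign of $\sigma_j$.

\begin{assumptionA}\label{a:piece}
\textbf{(Piecewise Smoothness)} The components of $b$ belong to $\cP$. Each $\sigma_j$ agrees with an affine map outside a ball. Every $x\in\R^d$ is the centre of a smooth local coordinate system in which all the $\sigma_j$ that vanish at $x$ are non-zero linear maps.
\end{assumptionA}

\begin{assumptionA}\label{a:growth}
\textbf{(Linear Growth)} There exist $m,L>0$ with $|b(x)|\le m+L|x|$ for all $x$.
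\end{assumptionA}

\begin{assumptionA}\label{a:diss}
\textbf{(Dissipativity)} There exist $m,\mu>0$ with $b(x)\cdot x\le m-\mu|x|^2$ for all $x$.
\end{assumptionA}

The conditions on the $\sigma_j$ hold for any non-constant affine maps, however their zero sets intersect. They also hold for suitable defining functions of compact smooth hypersurfaces whose normals are linearly independent at common points. They exclude tangential contact. The values of $b$ on the null set where some $\sigma_j$ vanishes are arbitrary, subject to the bounds above.

\subsection{Well-Posedness and Set-Up}
Write $\jb x=(1+|x|^2)^{1/2}$. Let $P_t$ be the semigroup of \eqref{eq:sde} and $Q$ the transition operator of \eqref{eq:ula}.

\begin{prop}\label{prop:erg}
Let \A{a:growth} hold and let $p$ be a positive even integer. Then \eqref{eq:sde} has a unique strong solution, and $E|Y_t|^p+E|x_n|^p\le c\jb{x_0}^p$ for $\gamma\le1$ and bounded $t,n\gamma$. If \A{a:diss} also holds, then for small $\gamma$ there are unique invariant probability measures $\pi$ and $\pi_\gamma$. Their moments are bounded uniformly in $\gamma$, and for $|f|\le\jb\cdot^p$
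\[
|P_tf(x)-\pi(f)|\le ce^{-\lambda t}\jb x^p,\qquad |Q^nf(x)-\pi_\gamma(f)|\le ce^{-\lambda n\gamma}\jb x^p,
\]
with $c,\lambda>0$ independent of $\gamma$.
\end{prop}
\begin{proof}
Well-posedness follows from \cite{Ve} by localisation, and the first bound from Gronwall's lemma. Under \A{a:diss}, one has $|x+\gamma b(x)|^2\le(1-\mu\gamma)|x|^2+c\gamma$ for small $\gamma$. Hence $Q\jb\cdot^p\le(1-c^{-1}\gamma)\jb\cdot^p+c\gamma$, and It\^o's formula gives the analogous inequality for $P_t$.

Let $|x_0|\le R$, and let $X$ be either $Y$ or the continuous interpolation of the scheme. Its drift is bounded until it leaves $B(0,R+2)$. Comparing with Brownian motion on the event that it stays there, Girsanov's theorem and Cauchy--Schwarz give $P(X_t\in A)\ge c_R|A\cap B(0,1)|^2$ for $t\in[1,2]$. Apply this to $A$ for one starting point in $B(0,R)$ and to $A^c$ for another. The two laws then have total variation distance at most $1-c_R'$.

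Harris' theorem states that a Lyapunov inequality, together with such a bound on a sufficiently large sublevel set, gives geometric convergence in the weighted norm, with constants depending only on these data; see \cite{HMS}. Apply it to $P_1$ and $Q^{\lceil1/\gamma\rceil}$.
\end{proof}

\subsection{The Singular Set}
Let $\Sigma$ be the set of points $x$ at which the map $(\sigma_j)_{j:\sigma_j(x)=0}$ has rank one, and $Z$ the set at which it has rank at least two. Then $\Sigma$ is a smooth hypersurface, and $Z$ is locally a finite union of submanifolds of codimension at least two. Put $\varrho=\min(1,\operatorname{dist}(\cdot,Z))$.

\begin{prop}\label{prop:geo}
Let \A{a:piece} hold.
\begin{enumerate}[label=(\roman*)]
\item There is a finite atlas of $\R^d$ such that every sufficiently small ball lies in one chart. The charts and their inverses have bounded derivatives. In each chart, each $\sigma_j$ is either affine and non-constant, or bounded away from zero with bounded derivatives.
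\item If some of these affine maps have modulus at most $s$ at a point, and $s$ is small enough, then they have a common zero within distance $cs$ of that point.
\item For some $c_0>0$, the ball $B(x,c_0\varrho(x))$ meets at most one sheet of $\Sigma$. On either side of it, each $F\in\cP$ is smooth up to $\Sigma$, with $|\partial^\alpha F|\le c\varrho^{-|\alpha|}\jb x^c$.
\item For $h\le s\le1$, the sets $\{\varrho\le s\}$ and $\{\varrho\le s,\ \operatorname{dist}(\cdot,\Sigma)\le h\}$ have volume at most $cs^2$ and $csh$ respectively in each unit ball.
\end{enumerate}
\end{prop}
\begin{proof}
For (i), use the identity outside a large ball and compactness inside it. For (ii), combine the maps into one affine map. Its range is closed, so either it is bounded away from zero, or it has zeros and its modulus controls the distance to them. There are finitely many such combinations. In each chart $\Sigma\cup Z$ is a finite union of affine subspaces, and $Z$ consists of those of codimension at least two together with the intersections of distinct hyperplanes. This gives (iv), and with (ii) it gives (iii).
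\end{proof}

Given a local unit normal $\n$ to $\Sigma$, we write the limits of a function $f$ from the sides $\pm\n$ as $f^\circ\pm f'$. Thus $f^\circ$ is the mean of the two limits and $[f]=2f'$ is the jump.

\subsection{Main Theorems}
We write $a(\gamma)\sim a_0+\sum_{k\ge1}\gamma^{k/2}p_k(\log\gamma)$ if, for every $N$, stopping the sum at $k=N$ leaves an error $o(\gamma^{N/2})$ as $\gamma\to0$.

\begin{thm}\label{th:exp}
Let \A{a:piece} and \A{a:growth} hold, and let $\varphi\in\cP$.
\begin{enumerate}[label=(\roman*)]
\item For every $T>0$ and $x_0\in\R^d$ there are polynomials $p_k$ such that, along $\gamma=T/n$,
\[
E\varphi(x_n)\sim E\varphi(Y_T)+\sum_{k\ge1}\gamma^{k/2}p_k(\log\gamma).
\]
\item If \A{a:diss} also holds, there are polynomials $q_k$ such that
\[
\pi_\gamma(\varphi)\sim\pi(\varphi)+\sum_{k\ge1}\gamma^{k/2}q_k(\log\gamma).
\]
\end{enumerate}
\end{thm}

In the next result $\pi$ also denotes the density of the target, and $\uppi=3.14\ldots$ is the usual constant.

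\begin{thm}\label{th:coef}
Let \A{a:piece}, \A{a:growth} and \A{a:diss} hold, with $b=-\nabla U$ almost everywhere for a locally Lipschitz $U$. Let $\varphi$ be smooth, with all derivatives of polynomial growth. Put $\bar\varphi=\varphi-\pi(\varphi)$, and let $u$ be a solution of polynomial growth of $\Delta u-\beta\nabla U\cdot\nabla u=-\bar\varphi$. Then, for some $c\ge0$,
\[
\pi_\gamma(\varphi)=\pi(\varphi)+c_2\gamma+c_3\gamma^{3/2}+O(\gamma^2|\log\gamma|^c),
\]
where
\begin{align*}
c_2&=\int\Big(\frac12\nabla\varphi\cdot\nabla U-\frac\beta4\,\bar\varphi\,|\nabla U|^2\Big)d\pi,\\
c_3&=\frac{\zeta(3/2)\sqrt\beta}{(4\uppi)^{3/2}}\int_\Sigma\big|[\nabla U]\big|^2\Big(\bar\varphi+3(\partial_\n^2u)^\circ\Big)\pi\,d\mathcal H^{d-1}.
\end{align*}
If $[\nabla U]\ne0$ at some point of $\Sigma$, then $c_3\neq0$ for some $\varphi\in C_c^\infty(\R^d)$.
\end{thm}

Thus the classical combination $2\pi_{\gamma/2}(\varphi)-\pi_\gamma(\varphi)$ has error $(2^{-1/2}-1)c_3\gamma^{3/2}+o(\gamma^{3/2})$. To do better, put $\ell=\lceil|\log\gamma|^{1/3}\rceil$ and $\gamma_i=2^{-i}\gamma$, and define weights by
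\begin{equation}\label{eq:weights}
\sum_{i=0}^{\ell^2}w_iX^i=\prod_{k=1}^{\ell}\Big(\frac{X-2^{-k/2}}{1-2^{-k/2}}\Big)^{\ell}.
\end{equation}
Let $x^{(i)}$ be the scheme with stepsize $\gamma_i$, and set $\hat\varphi=\sum_iw_i\varphi(x^{(i)}_{n_i})$.

\begin{thm}\label{th:extra}
Let \A{a:piece}, \A{a:growth} and \A{a:diss} hold, let $\varphi\in\cP$, and take $n_i=\lceil|\log\gamma|^2/\gamma_i\rceil$. Then $\hat\varphi$ uses $\gamma^{-1-o(1)}$ evaluations of $b$, has variance at most $\gamma^{-o(1)}$, and satisfies
\[
E\hat\varphi=\pi(\varphi)+O(\gamma^N)\quad\text{for every }N.
\]
Consequently, for every $\theta>0$, averaging independent copies estimates $\pi(\varphi)$ to root mean square error $\eta$ with $O(\eta^{-2-\theta})$ evaluations. Without \A{a:diss}, the same statements hold for $E\varphi(Y_T)$, with $T/\gamma\in\mathbb N$ and $n_i=T/\gamma_i$.
\end{thm}

\begin{rem}
For smooth $U$, the coefficient $c_2$ is the classical one \cite{BKK} after an integration by parts. The coefficient $c_3$ has no smooth counterpart. It is quadratic in the jump, and singularities of codimension two or more add no term of their own to it.
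\end{rem}

\begin{rem}
Compared with \cite{JS}, we drop convexity and allow unbounded singular sets. In exchange we require smooth pieces, exclude tangential contact, and treat test functions rather than Wasserstein distances. We do not track the dependence of constants on $d$, $\beta$ or the geometry, and we do not determine which logarithms actually occur.
\end{rem}

\begin{rem}
When coupled paths remain close, as on bounded time intervals or under strong convexity, multilevel Monte Carlo \cite{Gi} is another route to a cost near $\eta^{-2}$. Theorem \ref{th:extra} needs no coupling.
\end{rem}

\section{Preliminary Bounds}
\begin{note}
Replacing $(b,\gamma,T)$ by $(\beta b,\gamma/\beta,T/\beta)$, we assume $\beta=1$. The generator is then $\cL=\Delta+b\cdot\nabla$. We put $\eps=\sqrt\gamma$, let $r\in[\eps,1]$ be an auxiliary length, and put $\delta=\eps/r$. Constants $c$ never depend on $\eps$, $r$ or the spatial variable.
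\end{note}

\begin{note}
We write $f=O(a)$ if $|f(x)|\le ca\jb x^c$ for all $x$, and $f=O_q(a)$ if $\|f\|_{L^q(B(x,1))}\le ca\jb x^c$ for all $x$. For functions that also depend on time $t\in\R$, the notation $f=O(a)$ means that $f$ vanishes for $t\ge c$ and that each $(r\partial_t)^jf$ obeys the bound, locally uniformly in $t$. A function $\psi$, which may depend on $r$ but not on $\eps$, is \textbf{$r$-smooth} if $r^{|\alpha|}\partial_x^\alpha\psi=O(1)$ for all $\alpha$. A function $v\in C^1$ is \textbf{admissible} if $v$, $\nabla v$ and a chosen Borel version of $\Delta v$ have polynomial growth.
\end{note}

Assumption \A{a:growth} is in force from now on. Let $\vartheta(s)=s/(e^s-1)$, and let $\kappa$ be the radial Schwartz function with Fourier transform $\vartheta(|\xi|^2)$. Since $\vartheta(s)=1-s/2+O(s^2)$, one has $\int\kappa=1$ and $\int\kappa(z)\,z\otimes z\,dz=I$. Define
\[
Kf(x)=K_\eps f(x)=\int\kappa(z)f(x+\eps z)\,dz,\qquad B_\gamma f(x)=\frac{f(x+\gamma b(x))-f(x)}{\gamma},\qquad J_\gamma=K-\gamma\Delta.
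\]
The first lemma turns the scheme into an exact Laplacian plus a first order perturbation.

\begin{lemma}\label{lem:gen}
For admissible $v$ one has $(Q-1)J_\gamma v=\gamma(\Delta v+B_\gamma Kv)$. Moreover, if $1\le i\le n$, $1\le q\le\infty$ and $\nabla^iv=O_q(a)$, then
\begin{equation}\label{eq:taylor}
B_\gamma Kv=\sum_{1\le|\alpha|<n}\frac{\gamma^{|\alpha|-1}}{\alpha!}\,b^\alpha\,\partial^\alpha Kv+O_q(a\eps^{n+i-2}).
\end{equation}
For $q=\infty$ the bound holds at every point.
\end{lemma}
\begin{proof}
The identity $e^{-s}(\vartheta(s)+s)=\vartheta(s)$ gives $e^{\gamma\Delta}J_\gamma=K$. Hence $QJ_\gamma v(x)=Kv(x+\gamma b(x))$, which proves the first claim. The Taylor remainder in \eqref{eq:taylor} is at most $c\gamma^{n-1}|b|^n\sup_{s\in[0,1]}|\nabla^nKv(x+s\gamma b(x))|$. Put $n-i$ derivatives on the kernel, and use $|\nabla^{n-i}\kappa(z-s\eps b(x))|\le c_M\jb x^M\jb z^{-M}$. This bounds the remainder by
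\begin{equation}\label{eq:rem}
c_M\,\eps^{n+i-2}\jb x^{n+M}\int\jb z^{-M}|\nabla^iv(x+\eps z)|\,dz.
\end{equation}
Take $M$ large and apply Minkowski's inequality.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $\psi=O(a)$. If $\psi$ is independent of time and \A{a:diss} holds, then $\cL u=\pi(\psi)-\psi$ has a solution with $u,\nabla u=O(a)$ and $\nabla^2u=O_p(a)$ for all $p<\infty$. If $\psi$ depends on time, then $(\cL+\partial_t)u=-\psi$ has a solution with $u=O(a)$ and $\nabla u=O(a/r)$.
\end{lemma}
\begin{proof}
Take $u=\int_0^\infty(P_s\psi-\pi(\psi))\,ds$ and $u(t)=\int_0^\infty P_s\psi(t+s)\,ds$ respectively. Then $u=O(a)$ by Proposition \ref{prop:erg}, since time derivatives fall on $\psi$. At fixed $t$, one has $P_hu-u=\int_0^hP_sf\,ds$, with $f=\pi(\psi)-\psi$ or $f=-\psi-\partial_tu$. As in \cite[Theorem 1]{PV}, comparison with the Dirichlet problem on balls by the It\^o--Krylov formula gives $u\in W^{2,p}_{\rm loc}$ and $\cL u=f$. The derivative bounds follow from the interior $W^{2,p}$ estimate \cite[Theorem 9.11]{GT} on balls of radius $1/\jb x$, and Sobolev embedding. The same argument applies to the time derivatives of $u$.
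\end{proof}

Under \A{a:diss}, the It\^o--Krylov formula also gives $\pi(\cL v)=0$ for admissible $v$, and shows that admissible solutions of the Poisson equation are unique up to constants.

Next we construct a local inverse of the Laplacian. Let $\mathcal N$ be the fundamental solution of $-\Delta$ on $\R^{d+2}$. The two extra dimensions ensure that it is homogeneous. Let $\chi$ be a smooth cutoff, supported in the unit ball and equal to one near $0$, and set
\[
G_1(z)=\int_{\R^2}(\chi\mathcal N)(z,z')\,dz'.
\]
Then $-\Delta G_1$ is the Dirac mass minus a function $S_1\in C_c^\infty(\R^d)$. In particular $G_1$ differs from the Newton kernel of $\R^d$ by a smooth function. Let $G$ and $S$ denote convolution with $r^{2-d}G_1(\cdot/r)$ and $r^{-d}S_1(\cdot/r)$. Then $-\Delta G=1-S$, and $g=O(a)$ implies $Gg=O(ar^2)$ and $\nabla Gg=O(ar)$. For any linear operator $D$, telescoping gives
\begin{equation}\label{eq:par}
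(\Delta+D)G\hat g=-g+S\hat g+(DG)^ng,\qquad \hat g=\sum_{k<n}(DG)^kg.
\end{equation}

\begin{lemma}\label{lem:Lq}
Let \A{a:diss} hold, let $1<q<\infty$, and let $f=O_q(a)$ have polynomial growth. Then $\pi_\gamma(f)=O(a)$, and $\cL w=\pi(f)-f$ has an admissible solution with $\nabla w,\nabla^2w=O_q(a)$. With $\cE=B_\gamma K-b\cdot\nabla$, one has
\begin{equation}\label{eq:error}
\pi_\gamma(f)-\pi(f)=\pi_\gamma(\cE w),\qquad \cE w=b\cdot(K-1)\nabla w+O_q(a\eps^2)=O_q(a\eps).
\end{equation}
In particular $\pi_\gamma(f)-\pi(f)=O(a\eps)$.
\end{lemma}
\begin{proof}
Take $r=1$, and let $D$ be $B_\gamma K$ or $b\cdot\nabla$. By Young's inequality and \eqref{eq:taylor} with $n=i=1$, the operator $DG$ maps $O_p(a)$ to $O_{\tilde p}(a)$ when $0\le1/p-1/\tilde p<1/d$. So \eqref{eq:par} with $n=d+1$ reads $(\Delta+D)G\hat f=-f+f_1$, where $f_1=O(a)$.

For $D=B_\gamma K$, Lemma \ref{lem:gen} and invariance give $\pi_\gamma(f)=\pi_\gamma(f_1)=O(a)$. For $D=b\cdot\nabla$ we get $\pi(f)=\pi(f_1)$. Take $w=G\hat f+u_1$, where $u_1$ is the solution in Lemma \ref{lem:poisson} for $f_1$. The Calder\'on--Zygmund inequality bounds $\nabla^2G\hat f$. Finally, Lemma \ref{lem:gen} gives $\pi_\gamma(\cL w+\cE w)=0$, and the estimate for $\cE w$ is \eqref{eq:taylor} with $n=i=2$.
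\end{proof}

The last lemma of this section replaces a fixed time by a smooth time average.

\begin{lemma}\label{lem:time}
Let $\varphi$ have polynomial growth, $T>0$ and $j\in\mathbb N$. There exists $\omega_j\in C_c^\infty(0,\infty)$ such that, for small $r$ and $\gamma=T/n\le r^2$,
\[
E\varphi(x_n)=\frac\gamma r\sum_{k\ge0}\omega_j\Big(\frac{k\gamma-T}{r}\Big)E\varphi(x_k)+O(r^{j/3}).
\]
\end{lemma}
\begin{proof}
For bounded $k\gamma$, the first $k$ steps of the scheme have relative entropy $\frac\gamma4\sum_{i<k}E|b(x_i)|^2=O(k\gamma)$ with respect to the driftless walk. This bounds the squared Hellinger distance, so Cauchy--Schwarz gives $Q^kf-e^{k\gamma\Delta}f=O(a\sqrt{k\gamma})$ for $f=O(a)$. Let $l=\lceil r^{2/3}/\gamma\rceil$ and $k\gamma\le r$. Since $(e^{(l+k)\gamma\Delta}-e^{l\gamma\Delta})f=O(ak/l)$, we obtain $(1-Q^k)Q^lf=O(ar^{1/3})$.

Choose $\omega\in C_c^\infty(0,1)$ with integral one, and put $\Omega=\frac\gamma r\sum_k\omega(k\gamma/r)Q^k$. Riemann sums of $C_c^\infty$ functions are accurate to all orders in the mesh, which here is $\gamma/r\le r$. Hence $(1-\Omega)Q^l$ maps $O(a)$ to $O(ar^{1/3})$. For small $r$ we have $jl\le n$, so $(1-\Omega)^jQ^n\varphi=O(r^{j/3})$. By the same property of Riemann sums, $\Omega^i$ agrees to all orders with the operator built from the convolution power $\omega^{*i}$. Take $\omega_j=\sum_{i=1}^j(-1)^{i+1}\binom ji\omega^{*i}$.
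\end{proof}

\section{Chain Expansions}
In this section we expand the terms of \eqref{eq:par} in powers of $\delta$, uniformly in $r$. Lemma \ref{lem:hom} treats general integrals of homogeneous functions. Lemmas \ref{lem:kernel} and \ref{lem:chain} put our integrals in that form, and Proposition \ref{prop:main} transfers the result to the law of the scheme.

Lemma \ref{lem:hom} is a linear instance of the asymptotic theory of fibre integrals \cite{At,Me}. We give a direct proof, since we need integer exponents and uniform bounds.

Write $z=(y,\delta)\in\R^D\times\R$. Let $A_j:\R^{D+1}\to\R^{m_j}$, $j=1,\dots,J$, be non-zero linear maps. Let $d_j$ be integers, with $d_j=0$ unless $\ker A_j\subset\{\delta=0\}$. A \emph{symbol} is a smooth function $\Psi(z;w_1,\dots,w_J)$ of $z$ and $w_j\in\R^{m_j}\setminus\{0\}$ that is positively homogeneous of degree $d_j$ in $w_j$ and vanishes for $|z|\ge R$. Let $\|\Psi\|_M$ be its $C^M$ norm with each $w_j$ on the unit sphere. For $\delta>0$ put
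\[
I_\Psi(\delta)=\int_{\R^D}\Psi(z;A_1z,\dots,A_Jz)\,dy.
\]
For each $\delta>0$ the integrand is defined almost everywhere and bounded.

\begin{lemma}\label{lem:hom}
For every $N$ there exist $M$ and $c$, depending only on $N$, $R$ and the $A_j,d_j$, such that every symbol satisfies
\[
\Big|I_\Psi(\delta)-\sum_{k=-M}^{N}\sum_{j=0}^Mc_{kj}\,\delta^k(\log\delta)^j\Big|\le c\|\Psi\|_M\,\delta^{N+1/2},\qquad 0<\delta\le1,
\]
for some coefficients with $|c_{kj}|\le c\|\Psi\|_M$.
\end{lemma}
\begin{proof}
Let $e=D+\sum_jd_j$, and let $\mathcal D=z\cdot\nabla_z$ act on the first argument of symbols. A change of variables gives
\begin{equation}\label{eq:scale}
I_\Psi(\lambda\delta)=\lambda^eI_{\Psi(\lambda\,\cdot\,;\,\cdot)}(\delta),\qquad\text{and hence}\qquad\delta\partial_\delta I_\Psi=I_{(e+\mathcal D)\Psi}.
\end{equation}
We claim that for every $N$ there are $c$, $M$ and a non-zero polynomial $p$ with integer roots such that all symbols satisfy
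\begin{equation}\label{eq:ode}
|p(\delta\partial_\delta)I_\Psi(\delta)|\le c\|\Psi\|_M\,\delta^N,\qquad\delta>0.
\end{equation}
By \eqref{eq:scale}, this property passes from $p$ to its multiples. We use induction on $J$; the argument also covers $J=0$.

First integrate $\Psi$ in its first argument over the subspace $\{\delta=0\}\cap\bigcap_j\ker A_j$. This produces a symbol on the quotient, so we may assume that the subspace is trivial. The annulus $\{1/2\le|z|\le2\}$ is then covered by finitely many balls, on the closure of each of which either $\delta\neq0$ or some fixed $A_jz\ne0$. For a symbol supported in a ball of the first kind, $I_\Psi$ vanishes outside a compact subset of $(0,\infty)$, and \eqref{eq:ode} is immediate. In a ball of the second kind, substitute $w_j=A_jz$ to obtain a symbol with $J-1$ homogeneous arguments, and use the induction hypothesis. A partition of unity now gives one polynomial $p_2$ for which \eqref{eq:ode} holds for all symbols supported in the annulus.

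For general $\Psi$, take a positive integer $N_1>N-e$, and put $\Psi^*=\prod_{k=0}^{N_1-1}(\mathcal D-k)\Psi$. This symbol vanishes to order $N_1$ at $z=0$. By \eqref{eq:scale}, $I_{\Psi^*}=p_1(\delta\partial_\delta)I_\Psi$ with $p_1(X)=\prod_k(X-e-k)$. Let $\chi_0$ be smooth and supported in the annulus, with $\sum_{i\in\mathbb Z}\chi_0(2^iz)=1$ for $z\ne0$. Put $\Psi_i(z;w)=\chi_0(z)\Psi^*(2^{-i}z;w)$. Then
\[
\|\Psi_i\|_M\le c\,2^{-iN_1}\|\Psi\|_{M+2N_1},\qquad I_{\Psi^*}(\delta)=\sum_{i\ge i_0(R)}2^{-ie}I_{\Psi_i}(2^i\delta),
\]
and the sum is locally finite. Applying $p_2(\delta\partial_\delta)$ gives a series dominated by $c\|\Psi\|_{M+2N_1}\delta^N\sum_i2^{-i(e+N_1-N)}$. This proves \eqref{eq:ode} with $p=p_1p_2$.

Finally, use \eqref{eq:ode} with $N+1$ in place of $N$. In the variable $\log\delta$ it is a constant coefficient differential equation, whose data at $\delta=1$ are bounded by \eqref{eq:scale}. Solve it by variation of constants, integrating from $\delta=0$ for the roots $k\le N$ and from $\delta=1$ for the others. This gives the stated sum, with remainder at most $c\|\Psi\|_M\delta^{N+1}(1+|\log\delta|)^{\deg p}$.
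\end{proof}

For a multi-index $\alpha$, let $k_\alpha^\delta=\delta^{2(|\alpha|-1)_+}\partial^\alpha K_\delta G_1$. By scaling, $KG$ has kernel $r^{2-d}k_0^\delta(\cdot/r)$. For $|\alpha|\ge1$, the operator $\gamma^{|\alpha|-1}\partial^\alpha KG$ has kernel $r^{|\alpha|-d}k_\alpha^\delta(\cdot/r)$.

\begin{lemma}\label{lem:kernel}
For every $M$, the kernels $k_\alpha^\delta$ are bounded in $L^1(\jb z^Mdz)$. As $\delta\to0$ they converge in this space, to $\partial^\alpha G_1$ if $|\alpha|\le1$ and to $0$ otherwise. Moreover, up to an error bounded by $c_M\delta^M\jb z^{-M}$ for every $M$,
\[
k_\alpha^\delta(z)=\int_{\R^2}\tilde\chi(z,z')\,(h+s)(z,z',\delta)\,dz'.
\]
Here $\tilde\chi\in C_c^\infty(\R^{d+2})$, the function $s$ is smooth on $\R^{d+3}$, and $h$ is smooth on $\R^{d+3}\setminus\{0\}$ and positively homogeneous of integer degree.
\end{lemma}
\begin{proof}
The first claims follow by placing at most one derivative on $G_1$, which lies in $W^{1,1}$ and has compact support. The kernel $\kappa$ on $\R^d$ is a marginal of the corresponding kernel on $\R^{d+2}$, so $K_\delta G_1$ is a marginal of $K_\delta(\chi\mathcal N)$. Let $\tilde\chi=1$ on $B(0,2)$. Outside that ball the derivatives of $K_\delta(\chi\mathcal N)$ obey the error bound, because $\kappa$ is Schwartz.

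Write $K_\delta(\chi\mathcal N)=K_\delta\mathcal N-K_\delta((1-\chi)\mathcal N)$, and extend both terms evenly in $\delta$. The second is smooth in all variables, by differentiation under the integral defining $K_\delta$. The first is homogeneous of degree $-d$ and smooth for $\delta\neq0$. Near a non-zero point with $\delta=0$, split $\mathcal N$ using a cutoff with small support around the origin. One part is smooth as before, and the other vanishes to infinite order at $\delta=0$. Applying $\delta^{2(|\alpha|-1)_+}\partial^\alpha$ completes the proof.
\end{proof}

A \emph{link} is an operator $f\mapsto F\cdot(k*f)$, where $F\in\cP$ and $k$ is $r^{-d}k_\alpha^\delta(\cdot/r)$, or $r^{-d}S_1(\cdot/r)$, or the Dirac mass. A \emph{chain} is the result of applying finitely many links to $F\psi$, where $F\in\cP$ and $\psi$ is $r$-smooth. Every chain is $O(1)$. We say that a function $X$ is \emph{expandable} if for every $N$ there are $M$ and $r$-smooth functions $X_{kj}$ such that
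\[
X=\sum_{k=0}^N\sum_{j=0}^M\delta^k(\log\delta)^jX_{kj}+O(\delta^{N+1/2}),
\]
uniformly over $\delta\in(0,1]$ and small $r$. The same term is used for numbers, with bounded coefficients.

\begin{lemma}\label{lem:chain}
Let \A{a:piece} hold and let $X$ be a chain. Then $SX$ is expandable. So is the value of $X$ at any fixed point $(t,x_0)$.
\end{lemma}
\begin{proof}
Dirac links can be merged with their neighbours, since $\cP$ is an algebra. By Lemma \ref{lem:kernel}, up to an error $O(\delta^M)$ for every $M$, the value $SX(x)$ is a finite sum of integrals
\[
r^{-d(n+1)}\int S_1\Big(\frac{x-y_0}{r}\Big)\psi(y_n)\prod_{i=0}^nF_i(y_i)\prod_{i=1}^n(\tilde\chi h_i)\Big(\frac{y_{i-1}-y_i}{r},z_i',\delta\Big)\,dy\,dz'.
\]
Each $h_i$ is either smooth, or homogeneous as in that lemma. All $y_i$ lie within $cr$ of $x$. For small $r$ they therefore lie in one chart $\Theta$ of Proposition \ref{prop:geo}, and their images lie in a ball $B$ of radius $cr$ inside its range.

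Let $\mathcal I$ be the set of $j$ for which $|\sigma_j\circ\Theta^{-1}|<r$ somewhere on $B$. These maps are affine, and they have a common zero $\xi$ within $cr$ of $B$. Substitute $y_i=\Theta^{-1}(\xi+r\eta_i)$. The $\eta_i$ range over a fixed bounded set, and the Jacobian cancels the power of $r$. For $j\in\mathcal I$, the direction of $\sigma_j(y_i)$ is that of a non-zero linear function of $\eta_i$. For $j\notin\mathcal I$, it is a smooth function of $\eta_i$ with bounded derivatives. Furthermore
\[
\frac{y_{i-1}-y_i}{r}=\Lambda_i\,(\eta_{i-1}-\eta_i),\qquad\Lambda_i=\int_0^1\nabla\Theta^{-1}\big(\xi+r\eta_i+sr(\eta_{i-1}-\eta_i)\big)\,ds,
\]
and $\Lambda_i$ is smooth in $\eta$ and uniformly invertible for small $r$. Thus a homogeneous $h_i$ becomes a homogeneous function of $(\eta_{i-1}-\eta_i,z_i',\delta)$ that depends smoothly on the parameter $\eta$.

After inserting a cutoff in $\delta$, the integral is therefore $I_\Psi(\delta)$ for a symbol in the variables $(\eta,z',\delta)$, with $\|\Psi\|_M\le c_M\jb x^{c_M}$. As $x$ and $r$ vary, only finitely many systems of linear maps occur. Lemma \ref{lem:hom} gives an expansion with coefficients $O(1)$ and remainder $O(\delta^{N+1/2})$. Negative powers are absent from the total, because $SX=O(1)$.

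Applying $(r\partial_x)^\alpha(r\partial_t)^j$ only changes $S_1$ and $\psi$ into functions of the same kind. So all derivatives of $SX$ have locally uniform expansions. By uniqueness of asymptotic expansions, their coefficients are the derivatives of the coefficients of $SX$. Hence the latter are $r$-smooth.

For $X(t,x_0)$, fix $y_0=x_0$ instead of integrating over it. Use the coordinates centred at $x_0$ given by \A{a:piece}, with $\xi=\eta_0=0$. The rest of the argument is unchanged.
\end{proof}

We now treat both parts of Theorem \ref{th:exp} together. In the \emph{stationary case}, \A{a:diss} holds, functions do not depend on time, and we put $\nu_\gamma=\pi_\gamma$ and $\iota_\gamma=0$. In the \emph{transient case}, functions depend on time, and we put
\[
\nu_\gamma(f)=\gamma\sum_{k\ge0}Ef(k\gamma,x_k),\qquad\iota_\gamma(v)=-J_\gamma v(-\gamma,x_0).
\]
In both cases $f=O(a)$ implies $\nu_\gamma(f)=O(a)$. With $\partial_t^\gamma v(t)=(v(t)-v(t-\gamma))/\gamma$, define
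\[
D_\gamma=B_\gamma K+\partial_t^\gamma J_\gamma,\qquad D_0=b\cdot\nabla+\partial_t.
\]
Lemma \ref{lem:gen} yields
\begin{equation}\label{eq:weak}
\nu_\gamma(\Delta v+D_\gamma v)=\iota_\gamma(v).
\end{equation}
This follows from invariance in the stationary case, and from telescoping $EJ_\gamma v((k-1)\gamma,x_k)$ in the transient case. Let $\mathcal V_M$ be the span of the functions $\eps^k(\log\eps)^j$ with $0\le k,j\le M$.

\begin{prop}\label{prop:main}
Let \A{a:piece} hold, let $F\in\cP$, and let $\psi$ be $r$-smooth. In either case, for every $N\ge0$ there exist $M$ and $c$ with the following property. For each small $r$ there is $p_r\in\mathcal V_M$ such that
\[
|\nu_\gamma(F\psi)-p_r(\eps)|\le cr^N,\qquad r^3/4\le\eps\le r^3.
\]
\end{prop}
\begin{proof}
\textit{Step i)} We reduce to $F=1$. One has
\[
D_\gamma G=B_\gamma KG+\partial_t^\gamma\big(KG+\gamma(1-S)\big).
\]
So $D_\gamma G$, like $D_0G$, maps $O(a)$ to $O(ar)$. By \eqref{eq:par} and \eqref{eq:weak}, every $g=O(a)$ satisfies
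\begin{equation}\label{eq:reduce}
\nu_\gamma(g)=\nu_\gamma(S\hat g)-\iota_\gamma(G\hat g)+O(ar^n),\qquad\hat g=\sum_{k<n}(D_\gamma G)^kg.
\end{equation}
Use \eqref{eq:taylor} with $i=1$, and Taylor's formula for $\partial_t^\gamma$. Up to an arbitrarily high power of $\delta$, they express $D_\gamma G$ as a finite sum of links, multiplied by non-negative integer powers of $\delta$, $r$ and $r\partial_t$. Time derivatives commute with links.

Hence, for $g=F\psi$, both $\hat g$ and $J_\gamma G\hat g=KG\hat g+\gamma(1-S)\hat g$ are finite sums of chains times powers of $\delta$, up to such an error. By Lemma \ref{lem:chain}, $S\hat g$ is expandable. After a Taylor expansion in time about $0$, so is $\iota_\gamma(G\hat g)$. In the stated range we have $r^2/4\le\delta\le r^2$, and $\delta^k(\log\delta)^j$ lies in some $\mathcal V_M$ as a function of $\eps$. By \eqref{eq:reduce}, it therefore suffices to prove the proposition for $F=1$ and all $N$.

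\textit{Step ii)} We derive a recursion for $\nu_\gamma(\psi)$. Let $a_0=\pi(\psi)$ in the stationary case and $a_0=0$ otherwise. Lemma \ref{lem:poisson} gives $u=O(1)$ with $\Delta u+D_0u=a_0-\psi$ and $g:=D_0u=O(1/r)$. Put $w=u-Gg=O(1)$. Then
\begin{equation}\label{eq:w}
\Delta w=a_0-\psi-Sg.
\end{equation}
Thus $r\Delta w$ is $r$-smooth, and so is $w=Sw-G\Delta w$. Define
\[
g_\gamma=\sum_{k<n}(D_\gamma G)^kD_\gamma w,\qquad g_0=\sum_{k<n}(D_0G)^kD_0w.
\]
Iterating $g=D_0w+D_0Gg$ gives $g=g_0+O(r^{n-1})$. Insert \eqref{eq:w} into \eqref{eq:weak} with $v=w$, and apply \eqref{eq:reduce} to $D_\gamma w$. The result is
\begin{equation}\label{eq:rec}
\nu_\gamma(\psi)=a_0-\iota_\gamma(w+Gg_\gamma)+\nu_\gamma\big(S(g_\gamma-g_0)\big)+O(r^{n-1}).
\end{equation}

Since $w$ is $r$-smooth, Taylor's formula expands $Kw$ and its scaled derivatives in powers of $\delta$. Up to an arbitrarily high power of $\delta$, the function $rD_\gamma w$ is therefore a polynomial in $\delta$ with constant term $rD_0w$. Its coefficients are sums of products of elements of $\cP$ and $r$-smooth functions. By Step i), $rSg_\gamma$ and $r\iota_\gamma(w+Gg_\gamma)$ are expandable. For fixed $r$, the convergence in Lemma \ref{lem:kernel} gives $Sg_\gamma\to Sg_0$ as $\delta\to0$. Hence the expansion of the difference has no term with $k=0$:
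\begin{equation}\label{eq:gain}
S(g_\gamma-g_0)=r^{-1}\sum_{k=1}^n\sum_{j=0}^M\delta^k(\log\delta)^j\psi_{kj}+O(r^{-1}\delta^n),
\end{equation}
where the $\psi_{kj}$ are $r$-smooth.

\textit{Step iii)} For $N=0$ the claim holds with $p_r=0$. Suppose it holds for some $N$ and all $r$-smooth functions. Take $n\ge N+2$, substitute \eqref{eq:gain} into \eqref{eq:rec}, and apply the hypothesis to each $\psi_{kj}$. In the stated range the prefactors $r^{-1}\delta^k(\log\delta)^j$ with $k\ge1$ are $O(r^{1/2})$. Since $\mathcal V_M\mathcal V_{M'}\subset\mathcal V_{M+M'}$, the claim follows for $N+1/2$.
\end{proof}

\section{Crossing Asymptotics}
Computing the coefficients requires an exact formula for the contribution of increments that cross $\Sigma$. Throughout this section the hypotheses of Theorem \ref{th:coef} hold. In particular $\pi$ has Gaussian decay, by \A{a:diss}.

Let $\cF$ be the class of functions $f$ that, away from $Z$, are $C^1$ up to $\Sigma$ from each side, and satisfy
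\[
|f|+\varrho|\nabla f|\le c_\theta\,\varrho^{-\theta}\jb x^{c_\theta}\quad\text{for every }\theta>0.
\]
By Proposition \ref{prop:geo}, $\cF$ is an algebra containing $\cP$. Its elements are $O_p(1)$ for every $p<\infty$, and their traces on $\Sigma$ are integrable against $\pi\,d\mathcal H^{d-1}$.

\begin{lemma}\label{lem:reg}
The entries of $\nabla u$ and $\nabla^2u$ belong to $\cF$. For $\varphi\in C^{1/2}$ supported in a fixed compact set, one has $|\nabla^2u|\le c\|\varphi\|_{C^{1/2}}\varrho^{-1/2}\jb x^c$.
\end{lemma}
\begin{proof}
We use the Schauder estimate for transmission problems \cite[Chapter 3]{LU}. Suppose that $v\in W^{2,p}$ solves $\Delta v+a\cdot\nabla v=f$ in a ball, and that $a$ and $f$ are $C^{k,1/2}$ up to a smooth hypersurface from each side. Then the one-sided $C^{k+2,1/2}$ norms of $v$ in a smaller ball are bounded by a constant times the sum of $\sup|v|$ and the one-sided $C^{k,1/2}$ norms of $f$.

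By Lemma \ref{lem:poisson} and Morrey's inequality, the local $C^{1,1-\theta}$ norms of $u$ grow polynomially. Fix $x\notin Z$, put $s=c_0\varrho(x)\jb x^{-c}$, and for $|y|<1$ let
\[
v(y)=s^{-2}\big(u(x+sy)-u(x)-s\nabla u(x)\cdot y\big).
\]
Then $|v|\le cs^{-\theta}\jb x^c$, and
\[
\Delta v+s\,b(x+sy)\cdot\nabla v=-b(x+sy)\cdot\nabla u(x)-\bar\varphi(x+sy).
\]
By Proposition \ref{prop:geo}, the rescaled hypersurface is uniformly smooth and the right hand side has polynomially bounded one-sided norms. The drift has bounded one-sided $C^2$ norms if the exponent in the definition of $s$ is large. Apply the estimate with $k=1$ for the first claim, and with $k=0$ for the second.
\end{proof}

\begin{lemma}\label{lem:cross}
For $f\in\cF$ one has $f(\cdot+h)-f=O_1(|h|\jb h^c)$. Let $f_0\in\pi\cF$ and $f_1,f_2\in\cF$, and for $\mathbf z=(z_0,z_1,z_2)$ put $\Phi(\mathbf z)=\int\prod_if_i(x+z_i)\,dx$. Then $|\Phi(\eps\mathbf z)-\Phi(0)|\le c\eps\jb{\mathbf z}^c$, and
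\begin{equation}\label{eq:cross}
\lim_{\eps\to0}\frac{\Phi(\eps\mathbf z)+\Phi(-\eps\mathbf z)-2\Phi(0)}{2\eps}=-2\sum_{i<j}\int_\Sigma|(z_i-z_j)\cdot\n|\,f_i'f_j'f_l^\circ\,d\mathcal H^{d-1},
\end{equation}
where $l$ is the remaining index.
\end{lemma}
\begin{proof}
By translation we may take $z_0=0$. Put $h=\eps\max_i|z_i|$. The bounds follow from H\"older's inequality unless $h$ is small, so assume that it is. We estimate the integral of
\[
\Big|\prod_if_i(x+\eps z_i)-\prod_if_i(x)\Big|
\]
over a unit ball, suppressing a factor that is summable over a covering by unit balls. The region $\varrho\le ch$ has volume at most $ch^2$, so it contributes at most $ch^{3/2}$ by H\"older's inequality. On a shell $s/2<\varrho\le s$ with $s\ge ch$, the integrand is at most
\[
chs^{-3/2}+cs^{-1/2}1_{\{\operatorname{dist}(\cdot,\Sigma)\le h\}}.
\]
By Proposition \ref{prop:geo}(iv), the shell contributes at most $chs^{1/2}$. Summing over dyadic $s$ gives the bound on $\Phi$. The same argument with one factor gives the first claim.

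These estimates also allow us to assume, when proving \eqref{eq:cross}, that $f_0$ has compact support disjoint from $Z$. At distance more than $h$ from $\Sigma$, the first order Taylor terms for $\mathbf z$ and $-\mathbf z$ cancel, and the contribution is $o(\eps)$. In the remaining layer write $x=y+\eps t\n$ with $y\in\Sigma$. The volume element is $\eps(1+O(\eps))\,dt\,d\mathcal H^{d-1}$, and for almost every $t$
\[
f_i(x\pm\eps z_i)\to f_i^\circ+f_i'\operatorname{sgn}(t\pm z_i\cdot\n).
\]
Expand the product. Terms with an odd number of signs cancel under $(t,\mathbf z)\mapsto(-t,-\mathbf z)$. For terms with two signs, use $\int(\operatorname{sgn}(t+p)\operatorname{sgn}(t+q)-1)\,dt=-2|p-q|$.
\end{proof}

\begin{lemma}\label{lem:moments}
For a unit vector $\n$, let $\kappa_p=\int|z\cdot\n|^p\kappa(z)\,dz$ and $\tilde\kappa_3=\int|z\cdot\n|^3(\kappa*\kappa)(z)\,dz$. Then
\[
\kappa_3=3\uppi^{-3/2}\zeta(3/2),\qquad\tilde\kappa_3=6\kappa_1-\kappa_3/2.
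\]
\end{lemma}
\begin{proof}
One has
\[
|t|=\frac1\uppi\int_0^\infty\frac{1-\cos(t\sqrt s)}{s^{3/2}}\,ds,\qquad|t|^3=\frac6\uppi\int_0^\infty\frac{\cos(t\sqrt s)-1+t^2s/2}{s^{5/2}}\,ds.
\]
With $\vartheta_2(s)=\vartheta(s)-1+s/2$, these give
\[
\kappa_1=\frac1\uppi\int_0^\infty\frac{1-\vartheta}{s^{3/2}}\,ds,\qquad\kappa_3=\frac6\uppi\int_0^\infty\frac{\vartheta_2}{s^{5/2}}\,ds,\qquad\tilde\kappa_3=\frac6\uppi\int_0^\infty\frac{\vartheta^2-1+s}{s^{5/2}}\,ds.
\]
By \cite[Section 2.7]{Ti}, $\Gamma(p)\zeta(p)=\int_0^\infty\vartheta_2(s)s^{p-2}\,ds$ for $-1<p<0$. The functional equation gives $\Gamma(-1/2)\zeta(-1/2)=\zeta(3/2)/(2\sqrt\uppi)$, which proves the first formula. For the second, insert the identity
\[
\vartheta^2-1+s=\vartheta_2+s(1-\vartheta)-s\,\frac{d\vartheta_2}{ds}
\]
and integrate the last term by parts. This gives $\tilde\kappa_3=\kappa_3+6\kappa_1-\frac32\kappa_3$.
\end{proof}

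\section{Proofs of Theorems \ref{th:exp}, \ref{th:coef} and \ref{th:extra}}

\begin{proof}[Proof of Theorem \ref{th:exp}]
Let $f(\eps)$ be $E\varphi(x_{T/\gamma})$ in part (i), and $\pi_\gamma(\varphi)$ in part (ii). Fix $N$ and put $\theta=N+1/2$. Apply Proposition \ref{prop:main} with $F=\varphi$, $r=2^{-i/3}$ and a sufficiently large exponent. In part (ii) take $\psi=1$. In part (i) take $\psi=\omega_j((t-T)/r)$ with $j$ large, so that $f(\eps)=r^{-1}\nu_\gamma(\varphi\psi)+O(r^{j/3})$ by Lemma \ref{lem:time}. We obtain a fixed $M$ and, for all large $i$, functions $v_i\in\mathcal V_M$ with
\[
|f(\eps)-v_i(\eps)|\le c\,2^{-i\theta},\qquad2^{-i-2}\le\eps\le2^{-i},
\]
wherever $f$ is defined.

The function $s\mapsto(v_{i+1}-v_i)(2^{-i}s)$ belongs to $\mathcal V_M$. It is $O(2^{-i\theta})$ on $[1/4,1/2]$ in part (ii), and on a subset whose mesh tends to zero in part (i). Since $\mathcal V_M$ is finite-dimensional, its coefficients are $O(2^{-i\theta})$ in both cases. Undoing the dilation, the coefficient of $\eps^k(\log\eps)^j$ in $v_{i+1}-v_i$ is $O(i^M2^{i(k-\theta)})$.

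For $k\le N$, the corresponding coefficient of $v_i$ therefore converges to some $c_{kj}$, with error $O(i^M2^{i(k-\theta)})$. For $k>N$, the coefficient itself is $O(i^M2^{i(k-\theta)})$. Choosing $i$ with $2^{-i-1}\le\eps\le2^{-i}$, we conclude that
\[
f(\eps)=\sum_{k=0}^N\sum_{j=0}^Mc_{kj}\,\eps^k(\log\eps)^j+O(\eps^\theta|\log\eps|^{2M}).
\]
By uniqueness of asymptotic expansions, the $c_{kj}$ do not depend on $N$.

It remains to identify the terms with $k=0$. In part (ii), $f(\eps)\to\pi(\varphi)$ by Lemma \ref{lem:Lq}. In part (i), the law of $x_{T/\gamma}$ converges to that of $Y_T$ in total variation for bounded measurable drifts \cite[Theorem 2.1]{BJ}. Localisation and the moment bounds then give $f(\eps)\to E\varphi(Y_T)$ under \A{a:growth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:coef}]
Write $\tau_zf=f(\cdot+\eps z)-f$, so that
\begin{equation}\label{eq:incr}
\tau_zf(x)=\eps\int_0^1z\cdot\nabla f(x+\eps sz)\,ds.
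\end{equation}
Put $V=(1-K)U=-\int\kappa\,\tau_zU\,dz$. Since $\kappa$ is even, Lemma \ref{lem:cross} applied to $\nabla U$ and $\nabla^2u$ gives
\begin{equation}\label{eq:L1}
V=O_1(\eps^2),\qquad\int\kappa\,(\tau_zU)^3\,dz=O_1(\eps^4),\qquad(1-K)\nabla u=O_1(\eps^2).
\end{equation}
Also $V=O(\eps)$ and $(1-K)\nabla u=O_5(\eps)$. By interpolation, $V=O_2(\eps^{3/2})$ and $(1-K)\nabla u=O_{5/4}(\eps^{7/4})$.

\textit{Step i)} We first use the gradient structure, through a symmetrisation of the kind used in \cite{DR}. Let $w$ be admissible, with $\cL w=-f$. Put $\Xi=\pi\nabla w$, so that $\operatorname{div}\Xi=-\pi f$. We claim that
\begin{equation}\label{eq:sym}
\begin{split}
\int\pi\nabla U\cdot(1-K)\nabla w={}&\int\pi fV-\frac12\iint\kappa\,\pi\,(\nabla U\cdot\nabla w)(\tau_zU)^2\\
&+\frac1{4\eps}\iint(\nabla\kappa\cdot\tau_z\Xi)(\tau_zU)^2+R(w).
\end{split}
\end{equation}
Double integrals are over $x$ and $z$. The remainder is $O(a\eps^4)$ if $\Delta w=O(a)$, and $O(a\eps^3)$ if $\Delta w=O_1(a)$.

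Indeed, since $\pi\nabla U=-\nabla\pi$, the left hand side equals $\int\Delta w\,(1-K)\pi$. Expanding $\pi(x+\eps z)=\pi(x)e^{-\tau_zU}$ gives
\[
(1-K)\pi=\pi\Big(-V-\frac12\int\kappa\,(\tau_zU)^2dz+\frac16\int\kappa\,(\tau_zU)^3dz\Big),
\]
up to an error at most $\int|\kappa|\,(\pi(x)+\pi(x+\eps z))(\tau_zU)^4dz$. This error and the cubic term form $R(w)$, whose bounds follow from \eqref{eq:L1} and \A{a:growth}. In the first term, $-\pi V\Delta w=\pi fV-V\nabla U\cdot\Xi$. With $\Gamma=\frac12(\tau_zU)^2$ one has $-\tau_zU\,\nabla U=\nabla_x\Gamma-\eps^{-1}\nabla_z\Gamma$. Integration by parts therefore gives
\[
\int V\nabla U\cdot\Xi=\iint\kappa\,\pi f\,\Gamma+\frac1\eps\iint(\nabla\kappa\cdot\Xi)\,\Gamma=\iint\kappa\,\pi f\,\Gamma-\frac1{2\eps}\iint(\nabla\kappa\cdot\tau_z\Xi)\,\Gamma.
\]
The last equality uses the substitution $(x,z)\mapsto(x+\eps z,-z)$. Since $f+\Delta w=\nabla U\cdot\nabla w$, we obtain \eqref{eq:sym}.

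\textit{Step ii)} We reduce the bias to five integrals. By \eqref{eq:taylor},
\begin{equation}\label{eq:Eu}
\cE u=\nabla U\cdot(1-K)\nabla u+O_2(\eps^2)=O_{5/4}(\eps^{7/4}).
\end{equation}
More precisely,
\begin{equation}\label{eq:Eu2}
\cE u=\nabla U\cdot(1-K)\nabla u+\frac{\eps^2}2\,\nabla U\cdot(K\nabla^2u)\nabla U+O_1(\eps^4).
\end{equation}
To see this, take $n=3$ and $i=2$ in \eqref{eq:rem}. Since $\nabla\kappa$ has integral zero, $\nabla^2u(x+\eps z)$ may be replaced there by $\tau_z\nabla^2u$, to which Lemma \ref{lem:cross} applies.

Let $w$ be the solution in Lemma \ref{lem:Lq} for the function $\cE u$. Then $\nabla w,\nabla^2w=O_{5/4}(\eps^{7/4})$ and $\cE w=O_{5/4}(\eps^{11/4})$. Applying that lemma to $\varphi$, $\cE u$ and $\cE w$ in turn gives
\[
\pi_\gamma(\varphi)-\pi(\varphi)=\pi(\cE u)+\pi(\cE w)+O(\eps^{15/4}).
\]
For this $w$, both double integrals in \eqref{eq:sym} are $O(\eps^{15/4})$, by \eqref{eq:incr}. Hence \eqref{eq:error}, \eqref{eq:L1} and \eqref{eq:Eu} give
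\[
\pi(\cE w)=\int\pi V\big(\cE u-\pi(\cE u)\big)+O(\eps^{15/4})=\int\pi V\,\nabla U\cdot(1-K)\nabla u+O(\eps^{7/2}).
\]
For $\pi(\cE u)$, use \eqref{eq:Eu2} and apply \eqref{eq:sym} to $u$. With $\Xi=\pi\nabla u$, the bias equals $T_1+\dots+T_5+O(\eps^{7/2})$, where
\begin{align*}
T_1&=\int\pi\bar\varphi V=\frac12\iint\kappa\,\tau_z(\pi\bar\varphi)\,\tau_zU,&T_2&=-\frac12\iint\kappa\,\pi\,(\nabla U\cdot\nabla u)(\tau_zU)^2,\\
T_3&=\frac1{4\eps}\iint(\nabla\kappa\cdot\tau_z\Xi)(\tau_zU)^2,&T_4&=\frac{\eps^2}2\int\pi\,\nabla U\cdot(K\nabla^2u)\nabla U,\\
T_5&=\int\pi V\,\nabla U\cdot(1-K)\nabla u.
\end{align*}

\textit{Step iii)} By \eqref{eq:incr} and Lemma \ref{lem:reg}, each $\eps^{-2}T_i$ is an integral of expressions $\Phi(\eps\mathbf z)$ as in Lemma \ref{lem:cross}, against an even and rapidly decreasing weight. Dominated convergence gives
\[
T_i=\eps^2\int m_i\,d\pi+\eps^3\int_\Sigma a^2s_i\,\pi\,d\mathcal H^{d-1}+o(\eps^3),
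\]
with $a$, $m_i$ and $s_i$ as follows. Setting the shifts to zero, and integrating by parts in $z$ for $T_3$, we find $m_5=0$ and
\begin{align*}
m_1&=\tfrac12\nabla\varphi\cdot\nabla U-\tfrac12\bar\varphi|\nabla U|^2,&m_2&=-\tfrac12(\nabla U\cdot\nabla u)|\nabla U|^2,\\
m_4&=\tfrac12\nabla U\cdot(\nabla^2u)\nabla U,&m_3&=\tfrac14\bar\varphi|\nabla U|^2-m_2-m_4.
\end{align*}
Their sum is the integrand of $c_2$.

On $\Sigma$, let the subscript $\n$ denote a normal component. Put $X=\nabla u$, $X_T=X-X_\n\n$, $g=(\nabla U)^\circ$ and $H=(\partial_\n^2u)^\circ$. Continuity of $U$ gives $(\nabla U)'=a\n$ for a scalar $a$. Continuity of $\nabla u$ and the Poisson equation give $(\nabla^2u)'=aX_\n\,\n\otimes\n$. The Jacobian $A=\pi(\nabla^2u-\nabla u\otimes\nabla U)$ of $\Xi$ therefore satisfies
\[
A'=-\pi a\,X_T\otimes\n,\qquad\operatorname{tr}A^\circ=-\pi\bar\varphi,\qquad\n\cdot A^\circ\n=\pi(H-g_\n X_\n).
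\]
In \eqref{eq:cross}, two factors averaged independently along the segment $[0,z]$ receive the weight $-\frac23|z_\n|$. One such factor paired with an unshifted factor receives $-|z_\n|$. The half-jumps of $\nabla(\pi\bar\varphi)$, $\pi\nabla U\cdot\nabla u$ and $\pi\nabla U\otimes\nabla U$ are $-\pi\bar\varphi a\n$, $\pi aX_\n$ and $\pi a(g\otimes\n+\n\otimes g)$. Consequently
\begin{align*}
s_1&=\tfrac12\big(-\tfrac23\big)(-\bar\varphi)\kappa_3=\tfrac13\kappa_3\bar\varphi,\\
s_2&=-\tfrac12\big(-\tfrac23\kappa_3\,g\cdot X-2\kappa_3\,g_\n X_\n\big)=\kappa_3\big(\tfrac13\,g\cdot X_T+\tfrac43\,g_\n X_\n\big),\\
s_3&=-\tfrac16\int|z_\n|^3\,\nabla\kappa\cdot\big(\pi^{-1}A^\circ z-2(g\cdot z)X_T\big)\,dz
=\kappa_3\big(-\tfrac16\bar\varphi+\tfrac12H-\tfrac12\,g_\n X_\n-\tfrac13\,g\cdot X_T\big),\\
s_4&=\tfrac12(-2\kappa_1)(2g_\n X_\n)=-2\kappa_1\,g_\n X_\n.
\end{align*}
In $T_5$, the factors $V$ and $(1-K)\nabla u$ carry separate variables $z$ and $\tilde z$. A pair containing $\pi\nabla U$ leaves an integrand linear in one of them, and contributes zero. For the remaining pair use
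\[
t\tilde t\int_0^1\!\!\int_0^1|st-\tilde s\tilde t|\,ds\,d\tilde s=\tfrac16\big(|t|^3+|\tilde t|^3-|t-\tilde t|^3\big),\qquad t=z_\n,\quad\tilde t=\tilde z_\n.
\]
With Lemma \ref{lem:moments}, this gives
\[
s_5=-\tfrac13(2\kappa_3-\tilde\kappa_3)\,g_\n X_\n=\big(2\kappa_1-\tfrac56\kappa_3\big)g_\n X_\n.
\]
All terms containing $g$ cancel in the sum, leaving $\sum_is_i=\frac16\kappa_3(\bar\varphi+3H)$. Since $|[\nabla U]|^2=4a^2$ and $\kappa_3/24=\zeta(3/2)/(4\uppi)^{3/2}$, this is the stated $c_3$ for $\beta=1$. Theorem \ref{th:exp} improves the remainder from $o(\gamma^{3/2})$ to $O(\gamma^2|\log\gamma|^c)$. Replacing $(U,\gamma)$ by $(\beta U,\gamma/\beta)$ gives the general formulas.

\textit{Step iv)} Suppose $[\nabla U]\ne0$ at a point of $\Sigma$. Let $\chi\ge0$ be a smooth bump, positive at that point and with small support. Put $u_0=\frac12\chi\operatorname{dist}(\cdot,\Sigma)^2$. Then $u_0$ is smooth and $\nabla u_0=0$ on $\Sigma$. So $\varphi_0=-\cL u_0$ is Lipschitz and compactly supported, with $\pi(\varphi_0)=0$. On $\Sigma$ one has $\varphi_0+3\partial_\n^2u_0=2\chi$, so the integral defining $c_3$ is positive for $\varphi_0$. By Lemma \ref{lem:reg}, this integral is continuous in the $C^{1/2}$ norm of the test function. It therefore remains positive for a mollification of $\varphi_0$.
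\end{proof}

\begin{proof}[Proof of Theorem \ref{th:extra}]
By \eqref{eq:weights}, $\sum_iw_i=1$ and
\[
\sum_i|w_i|\le\prod_{k\ge1}\Big(\frac{1+2^{-k/2}}{1-2^{-k/2}}\Big)^{\ell}=c^\ell=\gamma^{-o(1)}.
\]
Since $2^{-k/2}$ is a root of multiplicity $\ell$, one has $\sum_iw_i\gamma_i^{k/2}(\log\gamma_i)^j=0$ for $1\le k\le\ell$ and $j<\ell$. Fix $N$. For small $\gamma$, the weights thus remove every term with $1\le k\le2N+2$ from the expansions in Theorem \ref{th:exp}. What remains is at most $c\gamma^{N+1}\sum_i|w_i|=O(\gamma^N)$. By Proposition \ref{prop:erg}, replacing $\pi_{\gamma_i}(\varphi)$ by $E\varphi(x^{(i)}_{n_i})$ adds at most $ce^{-\lambda|\log\gamma|^2}\sum_i|w_i|$, which is also $O(\gamma^N)$.

The moment bounds give $E\hat\varphi^2\le c(\sum_i|w_i|)^2$. The cost is at most $c\,2^{\ell^2}|\log\gamma|^2/\gamma=\gamma^{-1-o(1)}$. Finally, take $\gamma$ to be a small multiple of $\eta^{1/N}$, and average $\lceil\eta^{-2}\gamma^{-1}\rceil$ independent copies. For small $\eta$ this gives error at most $\eta$, at cost $O(\eta^{-2-3/N})$.
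\end{proof}

\section{Examples}
We take $\beta=1$. The first two subsections include the two models considered in \cite{JS}.

\subsection{Laplace likelihoods in one dimension}
Let $U(x)=a\sum_i|x-y_i|+(x-x_*)^2/(2v)$, with $a,v>0$ and distinct observations $y_i$. The assumptions hold with $\sigma_i(x)=x-y_i$. Let $g_i$ be the mean of the one-sided derivatives of $U$ at $y_i$. The Poisson equation can be integrated explicitly, and Theorem \ref{th:coef} gives
\[
c_3=-\frac{\zeta(3/2)\,a^2}{2\uppi^{3/2}}\sum_i\Big(2\pi(y_i)\bar\varphi(y_i)+3g_i\int_{-\infty}^{y_i}\bar\varphi\,d\pi\Big).
\]
For $U(x)=a|x|+x^2/2$ and $\varphi(x)=x^2$, this equals $\uppi^{-3/2}\zeta(3/2)\,a^2\pi(0)\int x^2d\pi>0$. So classical extrapolation of the posterior variance has order exactly $3/2$.

\subsection{Sparsity and total variation in higher dimensions}
Let $U_0$ be a positive definite quadratic function, and let
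\[
U(x)=U_0(x)+\sum_j|A_jx-y_j|,
\]
where the $A_j$ are arbitrary non-zero matrices. With $\sigma_j(x)=A_jx-y_j$, one has $\nabla U=\nabla U_0+\sum_jA_j^{\mathsf T}\sigma_j/|\sigma_j|$, so all three theorems apply. This covers Laplace likelihoods, the lasso, overlapping group lasso, and both isotropic and anisotropic total variation penalties.

If every $A_j$ has rank at least two, then $\Sigma$ is empty and $c_3=0$. Classical extrapolation then has order two, up to logarithms, for smooth test functions. This is the case for the multivariate example of \cite{JS}, where $A_j=I$. Further affine maps may always be added to the list of $\sigma_j$, so Theorems \ref{th:exp} and \ref{th:extra} also apply to the posterior probability of any polytope.

\subsection{A non-convex posterior}
Consider logistic regression with one hidden ReLU layer. The data are $(v_i,y_i)$ with $v_i\ne0$ and $y_i=\pm1$, and the output weights $a_k\in\R$ are fixed. With a Gaussian prior on the hidden weights $x=(x^1,\dots,x^h)$, the potential is
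\[
U(x)=\frac{|x|^2}2+\sum_i\log\Big(1+\exp\Big(-y_i\sum_ka_k(x^k\cdot v_i)_+\Big)\Big).
\]
In general this is neither convex nor semi-convex. Its gradient is a smooth function of $x$ and of the signs of the linear forms $x^k\cdot v_i$, and differs from $x$ by a bounded function. Hence \A{a:piece}--\A{a:diss} hold, and Theorem \ref{th:extra} computes posterior predictive probabilities with bias smaller than every power of the stepsize.

\end{document}
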